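# A short proof of the Saran–Vazirani bound for minimum k-cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Saran and Vazirani showed that their greedy algorithm EFFICIENT finds, in a connected graph with non-negative edge weights, a k-cut of weight at most (2 − 2/k) times the optimal. A short, self-contained proof is given. It has a single step: a cut picked while there are j components is no heavier than the j-th lightest boundary of an optimal part. Neither Gomory–Hu trees nor submodularity are used. The same step gives the guarantee for their second algorithm, SPLIT. A separate elementary argument shows that n − 1 maximum flow computations suffice to run EFFICIENT for all k at once.

## 1 Introduction

Let G = (V, E) be a connected undirected graph on n vertices with non-negative edge weights, and let 2 ≤ k ≤ n. A *k-cut* is a set of edges whose deletion leaves k components. Finding a lightest one is NP-hard when k is part of the input [GH]. The main theorem of Saran and Vazirani [SV] states that a greedy algorithm, EFFICIENT, comes within a factor of (2 − 2/k) of the optimal. In this note we prove that theorem from first principles, for every choice of minimum cuts and every way of breaking ties.

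The proof in [SV] enumerates all cuts of G, establishes a "union property" by an extremal choice of enumeration, and then compares a variant of the algorithm with the optimum along the enumeration. The simplest later proof known to us is in Vazirani's book [Va, Chapter 4]. It takes a Gomory–Hu tree, contracts the optimal parts in it, extracts a spanning tree of the result, roots it, and charges each edge to its lower end. That argument treats the version of the algorithm whose cuts come from the tree. It also depends on the existence of the tree [GoHu], which is proved by uncrossing minimum cuts. The extensions in [CGN] and [BCKS, Section 3] use the tree as well. Our proof needs neither the tree nor a substitute for it: the current number of components tells us which optimal part to charge.

The closest earlier argument is that of Zhao, Nagamochi and Ibaraki [ZNI] for SPLIT, the other algorithm of [SV]; see also [BCKS, Lemma 15], and [XCY] for a different analysis. They compare SPLIT with arbitrary partitions by induction, using the fact that a partition with more parts must split some current part. We use the same observation. Related component counts occur in Lemma 4 and Theorem 3 of [SV], and the device of discarding the heaviest boundary comes from [DJPSY, SV]. A bound for SPLIT does not imply one for EFFICIENT, since either algorithm can beat the other [SV]. Our contribution is to apply the observation directly to EFFICIENT and to the j lightest optimal boundaries, after which nothing else is needed.

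Sections 2 and 3 contain the whole proof of the main theorem. Sections 4 and 5 recover two companion results of [SV]: the bound of n − 1 flow computations, and the guarantee for SPLIT.

## 2 Algorithm EFFICIENT

For B ⊆ E, let wt(B) be the total weight of B, and let comps(B) be the number of components of G − B. A *cut* is the set of edges between the two sides of a partition of V into two non-empty sets. It *separates* u and v if they are on different sides. Let λ(u, v) be the least weight of a cut separating u and v. A separating cut of this weight is a *minimum u–v cut*.

**Algorithm EFFICIENT:**

1. Form a list of cuts that includes a minimum u–v cut for every edge uv of G.
2. Sort the list by increasing weight, and set B = ∅.
3. Scan the list. Whenever a cut is not contained in B, *pick* it and add its edges to B. Stop as soon as comps(B) ≥ k.

We allow any such list in step 1. This covers both implementations in [SV]: one cut for each edge, or a set of Gomory–Hu cuts.

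At all times B is the union of the cuts scanned so far. Every edge lies in a listed cut and comps(E) = n, so the stopping condition is reached. If there are then more than k components, we restore edges one at a time until exactly k remain. This does not increase the weight.

**Lemma 1** *Suppose the cut b is picked when the current set is B. Then*

(a) *comps(B ∪ b) > comps(B), and*

(b) *wt(b) ≤ λ(u, v) for every edge uv of G − B.*

**Proof:** (a) The ends of an edge in b − B are connected in G − B, but not in G − (B ∪ b).

(b) The listed minimum u–v cut contains the edge uv, which is not in B. So it was not scanned before b, and it weighs at least wt(b). ∎

## 3 Performance guarantee for EFFICIENT

**Theorem 1** *For a connected graph with non-negative edge weights and 2 ≤ k ≤ n, the k-cut found by EFFICIENT weighs at most (2 − 2/k) times the optimal.*

Fix an optimal k-cut A. Let V₁, …, V_k be the components of G − A, and let a_i be the cut between V_i and V − V_i. Number the components so that wt(a₁) ≤ … ≤ wt(a_k). Each a_i is contained in A, and each edge lies in at most two of them. Discarding the heaviest therefore gives

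$$
\sum_{j=1}^{k-1} wt(a_j)\;\le\;\Big(1-\frac1k\Big)\sum_{j=1}^{k} wt(a_j)\;\le\;\Big(2-\frac2k\Big)\,wt(A). \tag{1}
$$

**Lemma 2** *Any graph H on the vertex set V with j < k components has an edge uv such that λ(u, v) ≤ wt(a_j).*

**Proof:** The j + 1 disjoint non-empty sets V₁, …, V_j and V_{j+1} ∪ … ∪ V_k cannot all be unions of components of H. So some edge uv of H joins two of them. It has exactly one end in some V_i with i ≤ j, and hence λ(u, v) ≤ wt(a_i) ≤ wt(a_j). ∎

**Proof of Theorem 1:** Suppose b is picked when comps(B) = j, so that 1 ≤ j ≤ k − 1. Lemma 1(b) and Lemma 2, with H = G − B, give

$$
wt(b)\le wt(a_j).
$$

By Lemma 1(a), different picks have different values of j. So the picked cuts weigh at most wt(a₁) + … + wt(a_{k−1}) in total, and (1) completes the proof. ∎

**Remark:** The stronger inequality of [SV], in which a cut is counted once for each new component it creates (up to k components in all), also follows. If b raises the count from j to j′, charge one copy of b to each a_i with j ≤ i < min(j′, k). Each of these weighs at least wt(b), and none is charged twice.

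**Remark:** The bound in [Va] on the k − 1 lightest edges of a Gomory–Hu tree follows too. Take *any* tree on V, and give each of its edges uv the weight λ(u, v). For j < k, deleting the j − 1 lightest edges leaves j components. By Lemma 2, the j-th lightest edge weighs at most wt(a_j). Now apply (1).

## 4 Finding the cuts with n − 1 flows

One maximum flow computation gives a minimum u–v cut, so step 1 can be carried out with |E| such computations. In [SV] this is reduced to n − 1 by quoting [GoHu]. We give a direct argument, so that this result too is independent of Gomory–Hu trees. That n − 1 computations suffice without uncrossing is due to Hassin [Ha1, Ha2] and to Cheng and Hu [CH]. The procedure below is a vertex-by-vertex form of Hassin's greedy method.

Order the vertices arbitrarily and start with an empty list L. Let μ(x, y) be the least weight of a cut currently in L that separates x and y, or ∞ if there is none. For each vertex v after the first, in order:

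1. Choose an earlier vertex u that maximizes μ(u, v).
2. Compute a minimum u–v cut d in G, and add it to L.

**Lemma 3** *The final list contains a minimum x–y cut for every pair of distinct vertices x, y.*

**Proof:** Assume inductively that, when v is reached, L contains a minimum cut for every pair of earlier vertices. Let L and μ refer to this moment. The cut d serves the pair u, v. Let x be any other earlier vertex, and let c be a minimum x–v cut, of weight t. If μ(x, v) ≤ t, then L already serves the pair x, v.

Otherwise μ(u, v) ≥ μ(x, v) > t, so every cut in L of weight at most t has u, v and x on the same side. Since L contains a minimum x–u cut, *no* cut of G of weight at most t separates x from u. In particular c does not, so c separates u from v, and wt(d) ≤ t. Then d does not separate x from u either. So d separates x from v, and it is a minimum x–v cut. ∎

**Theorem 2** *In a connected graph with non-negative edge weights, n − 1 maximum flow computations suffice for EFFICIENT to find, for every k with 2 ≤ k ≤ n, a k-cut of weight at most (2 − 2/k) times the optimal.*

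**Proof:** By Lemma 3, the list L is valid for step 1 of EFFICIENT. It is built with n − 1 flow computations and does not depend on k. Apply Theorem 1 for each k. ∎

Choosing u takes O(n²) steps for each v, so building L takes O(n³) steps apart from the flows.

## 5 Algorithm SPLIT

**Algorithm SPLIT:** While the current graph has fewer than k components, find a lightest cut among all cuts of its components, and delete its edges.

Edges of weight zero may cause the last step to overshoot k. In that case we restore edges as before.

**Theorem 3** *For a connected graph with non-negative edge weights and 2 ≤ k ≤ n, the k-cut found by SPLIT weighs at most (2 − 2/k) times the optimal.*

**Proof:** Suppose the current graph has j < k components. By Lemma 2, it has an edge uv with λ(u, v) ≤ wt(a_j). A minimum u–v cut of G, restricted to the component containing uv, is a cut of that component of weight at most wt(a_j). So the cut deleted next weighs at most wt(a_j). Each deletion increases j, and (1) gives the result. ∎

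## 6 Discussion and open problems

The shorter analysis loses nothing in the worst case, since the examples in [SV] show that the factor (2 − 2/k) is tight for both algorithms. Moreover, assuming the Small Set Expansion Hypothesis, it is NP-hard to achieve any constant factor below 2 when k is part of the input [Ma].

Saran and Vazirani ask whether their algorithms have a better guarantee when k > n/2. We do not address this question. Our argument makes no use of the sizes of the optimal parts, although in that range at least 2k − n of them are single vertices.
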